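\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[parfill]{parskip}
\usepackage{mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mG}{\mathfrak{G}}
\newcommand{\md}{\mathfrak{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Certified Hamiltonian learning via energy-entropy inequalities\\ beyond the commuting case}
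\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy-entropy balance inequalities turn noisy expectation values of a Gibbs state into intervals that are guaranteed to contain the coefficients of its Hamiltonian. Artymowicz, Fawzi, Fawzi and Scalet proved that for a \emph{commuting} Hamiltonian with $m$ terms, at inverse temperature $\beta$ and small noise level $\eps_0$, these intervals have length $e^{\cO(\beta)}m^6\eps_0$. We remove the commutativity assumption, at every temperature and on every interaction graph of bounded degree. First, we prove that their semidefinite hierarchy converges at a rate independent of the system size, although no fixed level is exact. Second, we show that polynomially many adaptively chosen inequalities certify intervals of length $e^{\cO(\beta)}\eps_0$, which is optimal up to the constant in the exponent. This holds for $\eps_0\le e^{-\cO(\beta)}/m$ in general and for $\eps_0\le e^{-\cO(\beta)}$ on lattices. Both results follow from one operator inequality, which shows that no state is close to energy-entropy balance for two distant Hamiltonians.
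\end{abstract}

\section{Introduction}
Let $E_1,\dots,E_m$ be known local Pauli operators, and let
\[
h=\sum_{\alpha=1}^m\lambda_\alpha E_\alpha,\qquad \rho=\frac{e^{-h}}{\Tr[e^{-h}]}.
\]
The coefficients are unknown apart from a bound $|\lambda_\alpha|\le\beta$, which plays the role of the inverse temperature. From noisy expectation values in $\rho$, we want to compute an interval that is guaranteed to contain a given linear functional $v\cdot\lambda$. Guarantees of this kind are needed when a learned Hamiltonian is used to check a physical model or a quantum device.

Artymowicz, Fawzi, Fawzi and Scalet \cite{AFFS} obtained such intervals from the matrix \emph{energy-entropy balance} (EEB) inequality, a hierarchy of semidefinite constraints that are linear in $\lambda$. Their intervals always contain the true value, but they were proved to be short only for commuting $h$. In that case a constant level of the hierarchy gives length $e^{\cO(\beta)}m^6\eps_0$ when the noise is $\eps_0\le e^{-\cO(\beta)}m^{-6}$. The proof needs the dynamics of $h$ to keep local operators strictly local, which fails for general Hamiltonians.

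\paragraph{Overview of the algorithms and results}
We work with linear inequalities implied by the matrix EEB constraint, which we call \emph{tests}. The true coefficients pass every test. Our main technical result assigns to any two candidates $\lambda',\lambda''$ an explicit pair of tests such that, in every state, one of the candidates fails its test by an amount proportional to $\|\lambda'-\lambda''\|_\infty$. The tests are quasi-local. Truncating them proves that the hierarchy of \cite{AFFS} converges, and measuring them directly gives the algorithm in Figure~\ref{fig:overview}.

\begin{figure}[h]
\begin{mdframed}
\begin{center}\textbf{Algorithm C (overview)}\end{center}
\textbf{Input}: a direction $v$, the bounds $\beta$ and $\eps_0$, and a noisy oracle $\tilde\omega$ for expectation values.\\
\textbf{Output}: an interval $I$.
\begin{enumerate}
\item Keep a box that contains $\lambda$. Split it into thirds along its longest side, and place one candidate in each outer third.
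\item Evaluate the two tests of this pair. Move a candidate that fails towards the half-space allowed by its test.
\item Once the tests exclude a whole third, delete it and return to step 1. Once the noise hides the failures, return the range of $v\cdot x$ over the box.
\end{enumerate}
\end{mdframed}
\caption{\emph{Certified learning with adaptively chosen EEB inequalities. Details are in Section~\ref{sec:algo}.}}
\label{fig:overview}
\end{figure}

\begin{theorem}[Informal version of Theorems~\ref{thm:algoAL} and~\ref{thm:algoC}]\label{thm:informal}
Let $h$ be any $k$-local Hamiltonian whose dual interaction graph has degree at most $\md$, with $k$ and $\md$ constant. Let $\beta\ge1$ and $\|v\|_1=1$. Suppose that $|\tilde\omega(O)-\Tr[\rho O]|\le\eps_0\|O\|$ for every queried $O$.
\begin{enumerate}[i)]
\item Algorithm C makes at most $e^{\cO(\beta)}m^4\log(2/\eps_0)$ queries and returns an interval $I\ni v\cdot\lambda$. If $\eps_0\le e^{-\cO(\beta)}/m$, then
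\[
|I|\le e^{\cO(\beta)}\eps_0 .
\]
On a lattice of fixed dimension, $\eps_0\le e^{-\cO(\beta)}$ suffices.
\item Level $\ell$ of the hierarchy of \cite{AFFS} returns an interval with
\[
\min\{1,|I|\}\le e^{\cO_\ell(\beta)}m^6\eps_0+e^{\cO(\beta)}\delta_\ell .
\]
Here $\delta_\ell=\ell^{-c/\beta}$ in general and $\delta_\ell=e^{-c\ell^{1/d}/\beta}$ on a $d$-dimensional lattice, for a constant $c>0$. A local variant of the hierarchy achieves $|I|\le e^{\cO(\beta)}(e^{\cO(\ell)}\eps_0+\delta_\ell)$.
\end{enumerate}
\end{theorem}

Part i) extends the main theorem of \cite{AFFS} to noncommuting Hamiltonians. It also removes the factor $m^6$ from the length and relaxes the noise threshold. The observables it queries involve time evolution under the candidates. They can be measured efficiently (Corollary~\ref{cor:copies}), but they are not Pauli operators. Part ii) uses only Pauli expectation values, chosen in advance. Proposition~\ref{prop:lower} shows that the length in i) is optimal up to the constant in the exponent, and that the second term in ii) cannot be dropped. We do not know whether the factor $1/m$ in the threshold is necessary for Algorithm C on general graphs. Our constants are effective but large, and we make no claim about numerical performance.

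\paragraph{Related work}
The equivalence of the exact EEB and KMS conditions is classical \cite{AS,Sew}. The matrix inequality is due to \cite{FFS} and was first used for learning in \cite{Art}. It contains the stationarity constraints of \cite{BAL}. The absence of guarantees for these methods in the noncommuting case was recently pointed out in \cite[Section 1.2]{Ber}.

Other methods do handle noncommuting Hamiltonians. Polynomially many copies of $\rho$ suffice on lattices \cite{AAKS}, and optimal algorithms are known at high temperature \cite{HKT} and for chains \cite{KG}. On lattices, nearly optimal algorithms are known at all temperatures \cite{CAN,Ber,WYC}, with dependence $e^{\cO(\beta)}$ in \cite{Yang}. These use a number of copies logarithmic in $m$, which we do not improve. On general graphs of bounded degree at low temperature, the algorithmic guarantees known to us for accuracy $\eps$ are $\poly(m,\eps^{-\cO(\beta^2)})$ copies and time \cite{BLMT,Nar}, or a number of copies logarithmic in $m$ but exponential in $\poly(1/\eps)$ \cite{CAN}. In that setting Algorithm C needs $e^{\cO(\beta)}\poly(m)\,\eps^{-2}$ copies, and its running time is a polynomial whose degree does not depend on $\beta$.

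Several ingredients of our proof come from or appear in earlier work. The variational formula is that of Pusz and Woronowicz and of Kosaki \cite{PW,Kos}. Decomposing into the Bohr frequencies of two Hamiltonians at once is an idea of Chen, Anshu and Nguyen \cite{CAN}. A Pauli twirl and a filter of bandwidth $\cO(\beta)$, in our units, are also used by Yang \cite{Yang}. The sign reversal in Lemma~\ref{lem:tangent} is a form of the modular antisymmetry in \cite{AFFS}, and the commutator term there resembles the coherent term of \cite{CKG}. Whether one state can be metastable for two different lattice Hamiltonians is studied in \cite{Ber}. Our contribution is to separate two candidates by explicit EEB inequalities, with a linear margin, uniformly in the state and the graph.

\section{Framework and main results}
Throughout, $E_1,\dots,E_m$ are distinct non-identity Pauli operators, each acting on at most $k$ qubits. The \emph{dual interaction graph} $\mG$ joins two indices when the corresponding supports meet, and has degree at most $\md\ge1$. A number $\beta\ge\max\{1,\|\lambda\|_\infty\}$ is known. Constants hidden in $\cO(\cdot)$ and $\lesssim$ depend only on $k$ and $\md$ unless indicated otherwise.

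We write $\omega(O)=\Tr[\rho O]$, $\tr$ for the normalized trace, $\re O=(O+O^*)/2$ and $\im O=(O-O^*)/2i$. For $x\in\R^m$ we set $h_x=\sum_\alpha x_\alpha E_\alpha$ and $H_xa=[h_x,a]$. As in \cite[Theorem 1]{AFFS}, the oracle obeys
\[
|\tilde\omega(O)-\omega(O)|\le\eps_0\|O\|,
\]
where $\eps_0\le1$. The errors may be adversarial. We may assume that $\tilde\omega(O^*)=\overline{\tilde\omega(O)}$.

\subsection{The matrix EEB constraint and its tangents}
Given linearly independent selfadjoint \emph{perturbing operators} $P_1,\dots,P_r$, define the matrices $C_{ij}=\omega(P_iP_j)$ and $B(x)_{ij}=\sum_\alpha x_\alpha\,\omega(P_i[E_\alpha,P_j])$. For $M\succ0$ let
\[
D(M)=-M^{1/2}\log\big(M^{-1/2}M^TM^{-1/2}\big)M^{1/2}.
\]
The matrix EEB inequality \cite{FFS} states that $B(\lambda)\succeq D(C)$.

We will write the right side as a maximum of expressions that are linear in the state. Let $\sigma(u)=1/(1+e^{-u})$. Take an operator $a$ and a family of operators $w=(w_u)_{u\in\R}$ with
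\[
\|(a,w)\|^2:=\|a\|^2+\int\|w_u\|^2\,du<\infty .
\]
Put $y_u=e^{-u/2}w_u$ for $u\ge0$ and $y_u=a-w_u$ for $u<0$, and define
\begin{equation}\label{eq:S}
S(a,w)=\int_\R\Big(\sigma(u)\,a^*a-(a-y_u)^*(a-y_u)-e^uy_uy_u^*\Big)du .
\end{equation}
In terms of $w$, the integrand is
\begin{equation}\label{eq:Sexp}
\begin{cases}
-\sigma(-u)a^*a+2e^{-u/2}\re(a^*w_u)-e^{-u}w_u^*w_u-w_uw_u^*,&u\ge0,\\
\sigma(u)a^*a-w_u^*w_u-e^u(a-w_u)(a-w_u)^*,&u<0.
\end{cases}
\end{equation}
By Cauchy--Schwarz, the integral converges absolutely and
\begin{equation}\label{eq:Scont}
\|S(a,w)-S(a',w')\|\lesssim\big(\|(a,w)\|+\|(a',w')\|\big)\,\|(a-a',w-w')\| .
\end{equation}
If $a$ and all $w_u$ lie in the span of the $P_i$, let $S_M(a,w)$ be the number obtained by expanding \eqref{eq:S} and replacing each product $P_iP_j$ by $M_{ij}$. It is linear in $M$, and $S_C(a,w)=\omega(S(a,w))$.

\begin{lemma}[Variational form of the EEB inequality]\label{lem:var}\leavevmode
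\begin{enumerate}[i)]
\item If $M\succ0$ and $a=\sum_ic_iP_i$, then $c^\dagger D(M)c=\max_wS_M(a,w)$, where the $w_u$ range over the span of the $P_i$.
\item For all $a$ and $w$ we have $\omega(S(a,w))\le\omega(a^*[h,a])$. Equality holds if and only if $y_u=\sigma(H_\lambda-u)a$ for almost every $u$.
\end{enumerate}
\end{lemma}

\begin{definition}\label{def:test}
A \emph{test} is an affine map from $\R^m$ to selfadjoint operators of the form
\[
T(x)=iH_xZ+\int\Big(\re(a_s^*H_xa_s)-S(a_s,w_s)\Big)d\pi(s),
\]
where $Z=Z^*$ and $\pi$ is a finite positive measure. Its \emph{slopes} are the operators
\[
\partial_\gamma T=i[E_\gamma,Z]+\int\re(a_s^*[E_\gamma,a_s])\,d\pi(s).
\]
\end{definition}
Since $\omega([h,Z])=0$, Lemma~\ref{lem:var} shows that every test satisfies
\begin{equation}\label{eq:pass}
\omega(T(\lambda))\ge0 .
\end{equation}

\subsection{Two relaxations}
Let $\tilde C$ and $\tilde B(x)$ be built from $\tilde\omega$ in place of $\omega$. After conjugation by $\tilde C^{1/2}$, the relaxed constraints of \cite{AFFS} read
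\begin{equation}\label{eq:old}
\re\tilde B(x)\succeq D(\tilde C)-\mu_1\tilde C,\qquad \pm\im\tilde B(x)\preceq\mu_2\tilde C .
\end{equation}
They require $\tilde C\succ0$, and the values of $\mu_1,\mu_2$ used there grow with $\|\tilde C^{-1}\|$. Shifting $\tilde C$ avoids both drawbacks.

\begin{theorem}[Feasibility without a condition number]\label{thm:feas}
Let the $P_i$ be distinct Paulis, and suppose that all but at most $m_0$ of the $E_\alpha$ commute with all of them. Set $\hat C=\tilde C+2r\eps_0$ and $\mu=(4+2\beta m_0)r\eps_0$. Then $\hat C\succ0$, and $x=\lambda$ satisfies
\begin{equation}\label{eq:new}
\re\tilde B(x)\succeq D(\hat C)-\mu,\qquad\pm\im\tilde B(x)\preceq\mu .
\end{equation}
\end{theorem}

\subsection{Locality and convergence}
Let $\Lambda_R(\alpha)$ be the ball of radius $R$ around $\alpha$ in $\mG$, so that $|\Lambda_R(\alpha)|\le(\md+1)^R$. By a \emph{$d$-dimensional lattice} we mean any system with $|\Lambda_R(\alpha)|\le c_0(1+R)^d$ for all $R$ and $\alpha$. In that case constants may also depend on $c_0$ and $d$.

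Let $\cA_R=\cA_R(\alpha)$ be the algebra of the qubits on which the terms in $\Lambda_R(\alpha)$ act. Let $\EE_R$ be the normalized partial trace onto $\cA_R$, which is a contraction in operator norm. For $\xi\ge1$ define
\[
|a|_\xi=\|a\|+\sup_{R\ge0}e^{R/\xi}\|a-\EE_Ra\| .
\]
A test is \emph{$(\xi,\Gamma)$-controlled at $x$} around $\alpha$ if $\pi$ has mass at most $\Gamma$ and the operators
\[
Z,\quad H_xZ,\quad a_s,\quad H_xa_s,\quad(1+|u|)\,w_{s,u}
\]
all have $|\cdot|_\xi$-norm at most $\Gamma$. The next theorem is the core of the paper. It does not refer to any state.

\begin{theorem}[Separation of two candidates]\label{thm:two}
There are $\xi=\cO(\beta)$ and $\Gamma=e^{\cO(\beta)}$ with the following property. For all $\lambda',\lambda''\in[-\beta,\beta]^m$ and every $\alpha$ there are explicit tests $T'$ and $T''$, which are $(\xi,\Gamma)$-controlled around $\alpha$ at $\lambda'$ and $\lambda''$ respectively, such that
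\begin{equation}\label{eq:two}
T'(\lambda')+T''(\lambda'')\preceq-|\lambda'_\alpha-\lambda''_\alpha|+\tfrac16\|\lambda'-\lambda''\|_\infty .
\end{equation}
Moreover, both $(T,x)=(T',\lambda')$ and $(T,x)=(T'',\lambda'')$ satisfy
\begin{equation}\label{eq:norms}
\|T(x)\|\le\Gamma,\qquad\|\partial_\gamma T\|\le\Gamma e^{-\dist(\alpha,\gamma)/\xi}.
\end{equation}
\end{theorem}

Level $\ell$ of the hierarchy in \cite{AFFS} uses the set $\mP_{k,\ell}$ of Paulis whose support is covered by a connected set of at most $\ell$ terms. Call a radius $R$ \emph{admissible} for $\ell$ if $|\Lambda_R(\alpha)|\le\ell$ for all $\alpha$. Then $\mP_{k,\ell}$ contains the Paulis of every $\cA_R(\alpha)$. The radius $\lfloor\log\ell/\log(\md+1)\rfloor$ is always admissible, and on a $d$-dimensional lattice so is a radius of order $\ell^{1/d}$.

\begin{theorem}[A priori convergence without commutativity]\label{thm:conv}
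Let $R$ be admissible for $\ell$. Let $\cK$ be the set of solutions of either
\begin{enumerate}[a)]
\item the constraints \eqref{eq:old} for $\mP_{k,\ell}$, or
\item the constraints \eqref{eq:new} for the Paulis of $\cA_R(\alpha)$, imposed for every $\alpha$. In this case $\mu_1=\mu_2$ denotes the largest value of $\mu$ used.
\end{enumerate}
If $\lambda\in\cK$, then every $\lambda'\in\cK$ satisfies
\[
\min\{1,\|\lambda'-\lambda\|_\infty\}\le e^{\cO(\beta)}\big(\mu_1+\mu_2+e^{\cO(\ell)}\eps_0+e^{-cR/\beta}\big),
\]
where $c>0$ depends only on $k$ and $\md$.
\end{theorem}

\subsection{Algorithms}\label{sec:algo}
Algorithm A of \cite{AFFS} minimizes and maximizes $v\cdot x$ subject to \eqref{eq:old}. We use one fact about its choice of $\mu_1$ and $\mu_2$ \cite[Theorems 3 and 4]{AFFS}: at level $\ell$, if $\eps_0\le e^{-\cO_\ell(\beta)}m^{-2}$, then the program is run, $\lambda$ is feasible, and $\mu_1,\mu_2\le e^{\cO_\ell(\beta)}m^6\eps_0$. The following local variant has $\cO(m)$ semidefinite blocks, each of size at most $4^{k\ell}$.

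\begin{mdframed}
\begin{center}\textbf{Algorithm L}\end{center}
Return the interval $I$ between the minimum and the maximum of $v\cdot x$ over all $x\in[-\beta,\beta]^m$ that satisfy \eqref{eq:new} for the Paulis of each $\cA_R(\alpha)$, with $m_0=|\Lambda_{R+1}(\alpha)|$.
\end{mdframed}

\begin{theorem}[Guarantees for Algorithms A and L]\label{thm:algoAL}
Let $\|v\|_1=1$ and let $R$ be admissible for $\ell$.
\begin{enumerate}[i)]
\item At level $\ell$, Algorithm A satisfies $\min\{1,|I|\}\le e^{\cO_\ell(\beta)}m^6\eps_0+e^{\cO(\beta)}e^{-cR/\beta}$.
\item Algorithm L satisfies $v\cdot\lambda\in I$ and $|I|\le e^{\cO(\beta)}\big(e^{\cO(\ell)}\eps_0+e^{-cR/\beta}\big)$.
\end{enumerate}
\end{theorem}

The size of these programs is exponential in $\ell$, so this theorem gives a running time polynomial in the inverse accuracy only for chains. The adaptive algorithm has no such restriction. With $\xi$ and $\Gamma$ from Theorem~\ref{thm:two}, let
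\[
N=\max_\alpha\sum_\gamma e^{-\dist(\alpha,\gamma)/\xi}.
\]
We always have $N\le m$, and on a $d$-dimensional lattice $N=\cO(\beta^d)$.

\begin{mdframed}
\begin{center}\textbf{Algorithm C}\end{center}
Start with the box $Q=[-\beta,\beta]^m$. On stopping, return $I=\{v\cdot x:x\in Q\}$.

\emph{Stage.} Let $L$ be the length of a longest side of $Q$, and let $\alpha$ be its direction. Stop if $L\le\eps_0$. Otherwise pick points $\lambda'$ and $\lambda''$ in the lower and upper thirds of $Q$ in direction $\alpha$. Give each of these thirds a counter equal to $0$, and repeat the following round.
\begin{enumerate}
\item Query $T'(\lambda')$ and $T''(\lambda'')$ from Theorem~\ref{thm:two}. Let $(T,x)$ be the test and the point with the smaller answer.
\item Query the slopes of $T$ and form the affine function
\[
F(y)=\tilde\omega(T(x))+\sum_\gamma\tilde\omega(\partial_\gamma T)(y_\gamma-x_\gamma)+\Gamma\eps_0(1+NL).
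\]
Stop if $F(x)>-L/24$.
\item Add the squared Euclidean distance from $x$ to $\{F\ge0\}$ to the counter of the third containing $x$. (The distance to the empty set is infinite.) If the counter exceeds $mL^2$, replace $Q$ by the union of its other two closed thirds and begin a new stage.
\item Otherwise update $x$ by projecting it onto $\{F\ge0\}$ and then onto its third.
\end{enumerate}
\end{mdframed}

Each query is specified by $\lambda'$, $\lambda''$, $\alpha$ and an index, so the algorithm never stores an operator.

\begin{theorem}[Guarantees for Algorithm C]\label{thm:algoC}
Let $\|v\|_1=1$ and $0<\eps_0\le1$.
\begin{enumerate}[i)]
\item The output satisfies $v\cdot\lambda\in I$.
\item The algorithm stops after at most $e^{\cO(\beta)}m^3N\log(2/\eps_0)$ queries and arithmetic operations.
\item If $\eps_0\le1/(96\,\Gamma N)$, then $|I|\le96\,\Gamma\eps_0=e^{\cO(\beta)}\eps_0$.
\end{enumerate}
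\end{theorem}

In Appendix~\ref{app:copies} we implement the oracle by measurements and obtain the following.

\begin{corollary}\label{cor:copies}
Let $\eps,\delta\in(0,1)$. From $e^{\cO(\beta)}m^6\eps^{-2}\log(2m/\delta)$ copies of $\rho$, measured one at a time, one can compute a box with sides at most $\eps$ that contains $\lambda$ with probability at least $1-\delta$. The quantum and classical running time is $e^{\cO(\beta)}\poly(m,1/\eps,\log(2/\delta))$, with degree independent of $\beta$.
\end{corollary}

Our last statement limits how far these results can be improved.

\begin{prop}[Lower bounds]\label{prop:lower}\leavevmode
\begin{enumerate}[i)]
\item Suppose that an algorithm returns an interval containing $v\cdot\lambda$ for every $\lambda\in[-\beta,\beta]^m$ and every valid oracle. Then on some one-qubit input with $v=1$, it has $|I|\ge\min\{1,e^{2\beta-2}\eps_0/4\}$.
\item For every $\ell$ there is a spin chain with $k=2$, $\md=5$ and $\beta=1$, and a coordinate vector $v$, for which level $\ell$ of Algorithm A has $|I|>0$ even though $\eps_0=\mu_1=\mu_2=0$.
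\end{enumerate}
\end{prop}

\section{Feasibility proofs}
This section proves the statements that make the intervals contain the true value.

\paragraph{Proof of Lemma~\ref{lem:var}}
For $\delta>0$ and $c\in\mathbb C$, the function $|c-y|^2+e^u\delta|y|^2$ has the unique minimizer $y=c/(1+e^u\delta)$, and its minimum is $\sigma(u+\log\delta)|c|^2$. Since
\begin{equation}\label{eq:shift}
\int_\R\big(\sigma(u)-\sigma(u-\nu)\big)du=\nu,
\end{equation}
we obtain
\begin{equation}\label{eq:scalar}
\max_{(y_u)}\int_\R\big(\sigma(u)|c|^2-|c-y_u|^2-e^u\delta|y_u|^2\big)du=-|c|^2\log\delta .
\end{equation}
The maximizer corresponds to an exponentially decaying $w$.

For i), the replacement rule sends $y^*y$ and $yy^*$ to the quadratic forms of $M$ and $M^T$. Multiply coefficient vectors by $M^{1/2}$, diagonalize $M^{-1/2}M^TM^{-1/2}$, and apply \eqref{eq:scalar} to each coordinate.

For ii), work in an eigenbasis of $h$ with energies $e_i$ and Gibbs weights $p_i$. Then
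\[
\omega(y^*y)=\sum_{ij}p_j|y_{ij}|^2,\qquad\omega(yy^*)=\sum_{ij}p_je^{-(e_i-e_j)}|y_{ij}|^2 .
\]
Apply \eqref{eq:scalar} to each entry. The maximum is $\sum_{ij}p_j(e_i-e_j)|a_{ij}|^2=\omega(a^*[h,a])$, and it is attained exactly when $(y_u)_{ij}=\sigma(e_i-e_j-u)a_{ij}$ for almost every $u$.\qed

\paragraph{Proof of Theorem~\ref{thm:feas}}
Let $\eta=r\eps_0$. If $\eta=0$, the claim is the matrix EEB inequality. Otherwise $\|\tilde C-C\|\le\eta$, so the matrix $G=\hat C-C$ satisfies $\eta\preceq G\preceq3\eta$. Hence $\hat C\succ0$ and $G^T\succeq G/3$. The latter gives $D(G)\preceq(\log3)G\preceq4\eta$. By Lemma~\ref{lem:var}~i), the map $D$ is subadditive, so
\[
D(\hat C)\preceq D(C)+D(G)\preceq B(\lambda)+4\eta .
\]
The oracle is exact on the zero operator, and thus $\|\tilde B(\lambda)-B(\lambda)\|\le2\beta m_0\eta$. As $B(\lambda)$ is hermitian, both constraints follow.\qed

\paragraph{Proof of Theorem~\ref{thm:algoC}~i)}
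We show by induction over the stages that $\lambda\in Q$. If $\lambda\in Q$, then $\|\lambda-x\|_\infty\le L$. By \eqref{eq:norms}, the oracle errors contribute at most $\Gamma\eps_0(1+NL)$ to $F(\lambda)$. So \eqref{eq:pass} gives $F(\lambda)\ge\omega(T(\lambda))\ge0$ in every round.

Suppose that $\lambda$ lies in the third containing $x$. The first projection in step 4 lowers $\|x-\lambda\|_2^2$ by at least the amount added to the counter, and the second does not raise it. This is the usual argument for the relaxation method \cite{Agm}. Initially $\|x-\lambda\|_2^2\le mL^2$, so the counter of this third never exceeds $mL^2$. A third containing $\lambda$ is therefore never deleted.\qed

\section{Convergence proofs}
Most of this section is devoted to Theorem~\ref{thm:two}. After some locality estimates, we show that the failure of the KMS condition for a candidate is the value of a test at that candidate. We then combine the KMS conditions of two candidates to isolate one coefficient of their difference.

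\subsection{Quasi-local operators}
Fix $\alpha$ and a point $x\in[-\beta,\beta]^m$. Write $H=H_x$ and $\tau_t=e^{itH}$. The map $H$ is a derivation and is selfadjoint for the Hilbert--Schmidt inner product. Every operator is thus a sum $a=\sum_\nu a_\nu$ with $Ha_\nu=\nu a_\nu$, and $g(H)a=\sum_\nu g(\nu)a_\nu$. For real-valued $g$ we have $(g(H)a)^*=g(-H)a^*$.

We call an operator \emph{controlled} if $|a|_\xi\le e^{\cO(\beta)}$ for some $\xi=\cO(\beta)$, and we use the word in the same way for tests. For a family, the bounds are meant uniformly. The hidden constants grow from one step to the next, but the number of steps is bounded. Adjoints and products of controlled operators are controlled, because $|a^*|_\xi=|a|_\xi$ and $|ab|_\xi\le2|a|_\xi|b|_\xi$. So are integrals against complex measures of total variation $e^{\cO(\beta)}$.

We use the Lieb--Robinson bound for interaction graphs of bounded degree, in the following standard form (see \cite{LR} and \cite[Lemma 5]{HHKL}). For $a\in\cA_R$, $j\ge R$ and $\theta\ge1$,
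\[
\|\tau_ta-\EE_j\tau_ta\|\lesssim|\Lambda_R(\alpha)|\,\theta^{-(j-R)}e^{\cO(\theta\beta)|t|}\|a\| .
\]
Set $\zeta=e(\md+1)$ and $\theta=\zeta^3$. Then for some $\kappa$ with $1\le\kappa=\cO(\beta)$,
\begin{equation}\label{eq:LR}
\|\tau_ta-\EE_j\tau_ta\|\lesssim\zeta^{-j}e^{\kappa|t|}\|a\|\qquad(a\in\cA_R,\ j\ge2R).
\end{equation}
Call $g$ a \emph{filter} if it is holomorphic near the strip $\Sigma=\{|\im\nu|\le1\}$ and $|g(\nu)|\lesssim(1+|\nu|)^{-2}$ on $\Sigma$. Shifting the contour in the Fourier integral gives
\begin{equation}\label{eq:fourier}
g(\nu)=\int\hat g(t)e^{it\nu}dt\quad(\nu\in\R),\qquad|\hat g(t)|\lesssim e^{-|t|}.
\end{equation}

\begin{lemma}\label{lem:filter}
If $a$ is controlled, then so is the family $e^{-|t|/4}\tau_ta$, and so is $g(H)a$ for any filter $g$.
\end{lemma}
\begin{proof}
Approximate $a$ by $\EE_{\lfloor j/2\rfloor}a$ and apply \eqref{eq:LR}. This gives
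\[
\|\tau_ta-\EE_j\tau_ta\|\lesssim e^{-j/(2\xi)}|a|_\xi+\min\{1,e^{\kappa|t|-j}\}\|a\| .
\]
Since $\min\{1,s\}\le s^{1/(4\kappa)}$, the minimum is at most $e^{|t|/4-j/(4\kappa)}$. This proves the first claim. The second follows from $g(H)a=\int\hat g(t)\tau_ta\,dt$.
\end{proof}

To truncate a test we must approximate $a$ and $Ha$ together. A partial trace alone may not do this, because the boundary of a ball can grow faster than the tails of $a$ decay.

\begin{lemma}\label{lem:trunc}
If $a$ and $Ha$ are controlled, then for every $R$ there is $a^{(R)}\in\cA_R$ with
\[
\|a-a^{(R)}\|+\|H(a-a^{(R)})\|\le e^{\cO(\beta)}e^{-cR/\beta}.
\]
If $a$ is selfadjoint, then so is $a^{(R)}$.
\end{lemma}
\begin{proof}
Let $\Pi(p,q)=\int_0^1\tau_s\big(p-(1-s)q\big)ds$. Integration by parts gives
\[
\Pi(a,iHa)=a,\qquad iH\,\Pi(p,q)=\tau_1p-p+q-\int_0^1\tau_sq\,ds .
\]
In particular $\|\Pi(p,q)\|+\|H\Pi(p,q)\|\le3(\|p\|+\|q\|)$. Put $b=\Pi(\EE_{R'}a,\EE_{R'}(iHa))$ with $R'=\lfloor R/2\rfloor$. By linearity, $\|a-b\|+\|H(a-b)\|$ obeys the required bound.

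Now let $a^{(R)}=\EE_Rb$, so that $b-a^{(R)}=\sum_{j\ge R}(\EE_{j+1}b-\EE_jb)$. By \eqref{eq:LR}, the $j$th term has norm at most $e^{\cO(\beta)}\zeta^{-j}$. It lies in $\cA_{j+1}$, on which $H$ has norm at most $2\beta(\md+1)^{j+2}$. Summing over $j$ bounds both $\|b-a^{(R)}\|$ and $\|H(b-a^{(R)})\|$ by $e^{\cO(\beta)}e^{-R}$.
\end{proof}

\subsection{From the EEB inequality to the KMS condition}
Call an operator $X$ \emph{null at $x$} if for every phase $e^{i\varphi}$ there is a test $T$, controlled at $x$, with
\[
T(x)=\re(e^{i\varphi}X).
\]
The name reflects that $\omega(X)=0$ if $x$ passes all tests. Tests can be added and multiplied by positive numbers. Hence an integral of null operators against a complex measure of total variation $e^{\cO(\beta)}$ is null. The proofs below construct the tests explicitly.

\begin{lemma}\label{lem:stat}
If $Y$ and $HY$ are controlled, then $HY$ is null at $x$. If $p,q$ are controlled and $g$ is a filter, then $p\,(g(H)q)-(g(-H)p)\,q$ is null at $x$.
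\end{lemma}
\begin{proof}
For the first claim, $\re(e^{i\varphi}HY)=iHZ$ with $Z=\im(e^{i\varphi}Y)$. The operator in the second claim is controlled, and it equals $HY$ for
\[
Y=i\int\hat g(t)\int_0^t(\tau_{s-t}p)(\tau_sq)\,ds\,dt .
\]
This $Y$ is controlled by Lemma~\ref{lem:filter} and \eqref{eq:fourier}.
\end{proof}

The next lemma computes the tangent of the EEB inequality at $x$ in closed form. It uses the function
\[
f(\nu)=(1+e^\nu)^{-1/2}(4+\nu^2)^{-3},\qquad\text{which satisfies}\quad e^{\nu/2}f(\nu)=f(-\nu).
\]
On $\Sigma$ we have $\re e^\nu>0$, and therefore $|1+e^\nu|\ge\max\{1,|e^\nu|\}$. It follows that
\begin{equation}\label{eq:fbound}
|\sigma(\nu)|\le\min\{1,e^{\re\nu}\},\qquad|f(\nu)|\lesssim\min\{1,e^{-\re\nu/2}\}(1+|\nu|)^{-6}\qquad(\nu\in\Sigma).
\end{equation}

\begin{lemma}\label{lem:tangent}
Let $z$ be controlled, and put $a=f(H)z$ and $b=f(-H)z$. Then $K(z):=bb^*-a^*a$ is null at $x$.
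\end{lemma}
\begin{proof}
The operator $K(z)$ is selfadjoint. Replacing $z$ by $z^*$ replaces $(a,b)$ by $(b^*,a^*)$, so $K(z^*)=-K(z)$. It is therefore enough to find a controlled test with $T(x)=K(z)$.

Choose $w$ so that $y_u=\sigma(H-u)a$. By Lemma~\ref{lem:var}, this would be the optimal choice if $x$ were the true coefficient vector. Then $a-y_u=\sigma(u-H)a$. Let $\nu,\nu'$ be two frequencies and put $s=\nu'-\nu$. From the identity $(1-e^{-s})\sigma(u)\sigma(s-u)=\sigma(u)-\sigma(u-s)$ and \eqref{eq:shift} we get
\[
\int\sigma(u-\nu)\sigma(\nu'-u)\,du=\frac{s}{1-e^{-s}},
\]
with the value at $s=0$ defined by continuity. Using $\sigma(u-\nu')=1-\sigma(\nu'-u)$ and $e^u\sigma(\nu-u)=e^\nu\sigma(u-\nu)$, we deduce
\begin{align*}
\int\big(\sigma(u)-\sigma(u-\nu')\sigma(u-\nu)\big)du&=\frac{\nu+\nu'}2+\frac s2\coth\frac s2,\\
\int e^u\sigma(\nu-u)\sigma(\nu'-u)\,du&=e^{(\nu+\nu')/2}\frac{s/2}{\sinh(s/2)} .
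\end{align*}
These are the coefficients of $a_{\nu'}^*a_\nu$ and of $-a_\nu a_{\nu'}^*$ in $S(a,w)$. Both products have frequency $-s$. We also have $\re(a^*Ha)=\sum_{\nu,\nu'}\frac{\nu+\nu'}2a_{\nu'}^*a_\nu$ and $b=e^{H/2}a$. Hence
\begin{equation}\label{eq:tangent}
\re(a^*Ha)-S(a,w)=\frac{H/2}{\sinh(H/2)}(bb^*)-\Big(\frac H2\coth\frac H2\Big)(a^*a).
\end{equation}
Define odd real functions $\psi_1,\psi_2$ by
\[
\frac\nu2\coth\frac\nu2=1+\nu\psi_1(\nu),\qquad\frac{\nu/2}{\sinh(\nu/2)}=1+\nu\psi_2(\nu),
\]
and set $iZ=\psi_1(H)(a^*a)-\psi_2(H)(bb^*)$. Then $Z$ is selfadjoint, and \eqref{eq:tangent} becomes
\[
K(z)=iHZ+\re(a^*Ha)-S(a,w).
\]

It remains to check that this test is controlled. For $j\le4$ the functions $\nu^jf(\pm\nu)$ are filters, so $H^ja$ and $H^jb$ are controlled. By the Leibniz rule, so are $(4+H^2)^2(a^*a)$ and $(4+H^2)^2(bb^*)$. The functions $\psi_1,\psi_2$ are holomorphic and bounded on $\Sigma$. Thus $\psi_i(\nu)(4+\nu^2)^{-2}$ and $\nu\psi_i(\nu)(4+\nu^2)^{-2}$ are filters, and $Z$ and $HZ$ are controlled.

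Finally, $w_u=g_u(H)z$, where by \eqref{eq:fbound}
\begin{align*}
|g_u(\nu)|&=|e^{u/2}\sigma(\nu-u)f(\nu)|\lesssim e^{-|u-\re\nu|/2}(1+|\nu|)^{-6}&&(u\ge0),\\
|g_u(\nu)|&=|\sigma(u-\nu)f(\nu)|\lesssim\min\{1,e^{u-\re\nu}\}(1+|\nu|)^{-6}&&(u<0).
\end{align*}
Treating the cases $|\nu|\le|u|/2$ and $|\nu|>|u|/2$ separately shows that $(1+|u|)g_u$ is a filter, uniformly in $u$. So $(1+|u|)w_u$ is controlled.
\end{proof}

The KMS condition for $h_x$ says that the following operators have expectation zero.

\begin{prop}\label{prop:kms}
Suppose that $p$ and $H^jq$ for $0\le j\le12$ are controlled. Then
\[
\Phi_x(p,q):=(\sigma(H)q)\,p-p\,(\sigma(-H)q)
\]
is null at $x$.
\end{prop}
\begin{proof}
The operator $z=(4+H^2)^6q$ is controlled. By polarization,
\[
\frac14\sum_{j=0}^3i^jK(z+i^jp^*)=(f(-H)z)(f(H)p)-(f(-H)p)(f(H)z),
\]
and this is null by Lemma~\ref{lem:tangent}. By Lemma~\ref{lem:stat}, it differs by a null operator from
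\[
(f(-H)^2z)\,p-p\,(f(H)^2z).
\]
This last operator is $\Phi_x(p,q)$, because $f(\nu)^2(4+\nu^2)^6=\sigma(-\nu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
Objects attached to $\lambda'$ and $\lambda''$ carry one and two primes respectively. Put $V=H''-H'$. Say that an operator \emph{splits} if it is the sum of an operator null at $\lambda'$ and an operator null at $\lambda''$. We will show that an operator close to the scalar $\lambda''_\alpha-\lambda'_\alpha$ splits.

\begin{lemma}\label{lem:split}
Suppose that $(H'')^jb$, $(H')^ja$ and $(H')^je^{H'}a$ are controlled for $0\le j\le16$. Then $(Vb)\,a$ splits.
\end{lemma}
\begin{proof}
Decompose $a=\sum_\nu a_\nu$ under $H'$ and $b=\sum_\eta b_\eta$ under $H''$. Then
\begin{align*}
(1+e^\nu)\,\Phi'(b_\eta,a_\nu)&=e^\nu a_\nu b_\eta-b_\eta a_\nu,\\
(1+e^\eta)\,\Phi''(a_\nu,b_\eta)&=e^\eta b_\eta a_\nu-a_\nu b_\eta .
\end{align*}
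The first line plus $e^\nu$ times the second is $(e^s-1)b_\eta a_\nu$, where $s=\eta+\nu$. Multiply by $\vartheta(s)=s/(e^s-1)$ and use $e^s\vartheta(s)=\vartheta(-s)$ to get
\begin{equation}\label{eq:key}
(\eta+\nu)\,b_\eta a_\nu=(1+e^\nu)\vartheta(s)\,\Phi'(b_\eta,a_\nu)+\big(e^\nu\vartheta(s)+\vartheta(-s)\big)\Phi''(a_\nu,b_\eta).
\end{equation}
Now sum over $\eta$ and $\nu$. The left side becomes
\[
(H''b)a+b(H'a)=(Vb)a+H'(ba).
\]
For the right side, note that $\vartheta(\pm s)(4+s^2)^{-2}$ are filters. So there are functions $\chi_\pm$ with $|\chi_\pm(t)|\lesssim e^{-|t|}$ and
\[
\vartheta(\pm s)=\big(4+(\eta+\nu)^2\big)^2\int\chi_\pm(t)e^{it\eta}e^{it\nu}dt .
\]
Expanding the polynomial shows that the right side is a fixed linear combination of integrals $\int\chi_\pm(t)\Phi'(p_t,q_t)dt$ and $\int\chi_\pm(t)\Phi''(q_t,p_t)dt$. Here
\[
p_t=\tau''_t(H'')^ib,\qquad q_t=\tau'_t(H')^ja\quad\text{or}\quad q_t=\tau'_t(H')^je^{H'}a,\qquad i+j\le4 .
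\]
By Lemma~\ref{lem:filter} and Proposition~\ref{prop:kms}, the operator $e^{-|t|/2}\Phi'(p_t,q_t)$ is null at $\lambda'$ and $e^{-|t|/2}\Phi''(q_t,p_t)$ is null at $\lambda''$, uniformly in $t$. Since $e^{|t|/2}\chi_\pm(t)$ is integrable, $(Vb)a+H'(ba)$ splits.

In the application below, $b$ lies in $\cA_1$, and we only need and prove the lemma in that case. Then $H'b$ is controlled, and so are $ba$ and $H'(ba)$. By Lemma~\ref{lem:stat}, $H'(ba)$ is null at $\lambda'$, and hence $(Vb)a$ splits.
\end{proof}

We stress that Lemma~\ref{lem:split} is to be read with the hypothesis $b\in\cA_1$.

\paragraph{Isolating one coefficient}
Let $A$ be a one-qubit Pauli that anticommutes with $E_\alpha$, and let $g=h''-h'$. The operator $(VA)AE_\alpha=(g-AgA)E_\alpha$ lies in $\cA_1$, and its normalized trace is $2(\lambda''_\alpha-\lambda'_\alpha)$. Conjugating by a uniformly random Pauli $U\in\cA_1$ and averaging replaces an element of $\cA_1$ by its normalized trace. Since $U(VA)=V(UA)-(VU)A$, we obtain the operator identity
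\begin{equation}\label{eq:twirl}
\lambda''_\alpha-\lambda'_\alpha=\frac12\,\underset{U}{\mathrm{avg}}\,\Big(V(UA)\cdot AE_\alpha U-(VU)\cdot E_\alpha U\Big).
\end{equation}
Each of the two terms has the form $(Vb)P$, where $b$ and $P$ are Paulis in $\cA_1$ up to a phase.

\paragraph{Smoothing}
The operator $e^{H'}P$ need not be controlled, so we smooth $P$. For $\Omega\ge1$, let $\phi$ be the probability density proportional to $e^{-t^2}\big(\sin(\Omega t)/(\Omega t)\big)^4$. The integral of this function is $\gtrsim1/\Omega$, and $|\sin z/z|\le e^{|\im z|}$. Therefore
\[
\int|t|\phi(t)\,dt\lesssim1/\Omega,\qquad|\phi(t+i)|\lesssim\Omega e^{4\Omega}e^{-t^2}.
\]
Put $\bar P=\int\phi(t)\tau'_tP\,dt$. We have $\|\tau'_tP-P\|\le|t|\,\|H'P\|\lesssim\beta|t|$ and $\|Vb\|\lesssim\|\lambda'-\lambda''\|_\infty$, so
\[
\|(Vb)(\bar P-P)\|\lesssim\frac\beta\Omega\|\lambda'-\lambda''\|_\infty .
\]
Fix $\Omega=\cO(\beta)$ so large that the left side is at most $\frac16\|\lambda'-\lambda''\|_\infty$.

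A contour shift gives $e^{H'}\bar P=\int\phi(t+i)\tau'_tP\,dt$. For $j\le16$, the operators $(H')^jP$ and $(H'')^jb$ lie in $\cA_{j+1}$ and have norm $\cO(\beta^j)$, so they are controlled. By Lemma~\ref{lem:filter}, so are $(H')^j\bar P$ and $(H')^je^{H'}\bar P$. Lemma~\ref{lem:split} now shows that $(Vb)\bar P$ splits.

\paragraph{Conclusion}
Let $X$ be the right side of \eqref{eq:twirl} with each $P$ replaced by $\bar P$. Then $X=X'+X''$, with $X'$ null at $\lambda'$ and $X''$ null at $\lambda''$, and
\[
\|X-(\lambda''_\alpha-\lambda'_\alpha)\|\le\tfrac16\|\lambda'-\lambda''\|_\infty .
\]
Choose the sign for which $\pm(\lambda''_\alpha-\lambda'_\alpha)\le0$, and take controlled tests with $T'(\lambda')=\pm\re X'$ and $T''(\lambda'')=\pm\re X''$. They satisfy \eqref{eq:two}.

For a test controlled at $x$, inequality \eqref{eq:Scont} gives $\|T(x)\|\le e^{\cO(\beta)}$. The term $E_\gamma$ commutes with $\cA_R$ when $\dist(\alpha,\gamma)\ge R+2$, so $\|[E_\gamma,a]\|\lesssim|a|_\xi e^{-\dist(\alpha,\gamma)/\xi}$ for every $a$. After enlarging $\Gamma$, this proves \eqref{eq:norms}.\qed

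\subsection{Proof of Theorem~\ref{thm:conv}}
The set $\cK$ is convex and contains $\lambda$. Moving $\lambda'$ towards $\lambda$ if necessary, we may therefore assume that $\|\lambda'-\lambda\|_\infty\le1$. We may also assume that $4^{k\ell}\eps_0\le1$, since otherwise the claim is trivial.

Choose $\alpha$ with $|\lambda'_\alpha-\lambda_\alpha|=\|\lambda'-\lambda\|_\infty$. Apply Theorem~\ref{thm:two} with $\lambda''=\lambda$ and with $\beta+1$ in place of $\beta$. By \eqref{eq:pass} we have $\omega(T''(\lambda))\ge0$, and hence
\begin{equation}\label{eq:violated}
\omega(T'(\lambda'))\le-\tfrac56\|\lambda'-\lambda\|_\infty .
\end{equation}
It remains to bound the left side from below using $\lambda'\in\cK$.

The algebra $\cA_R=\cA_R(\alpha)$ has dimension at most $4^{k\ell}$, and at most $(\md+1)\ell$ terms fail to commute with it. So on the block indexed by its Paulis, the matrices $\tilde C-C$ and $\tilde B(\lambda')-B(\lambda')$ have norm at most $\eta=\beta e^{\cO(\ell)}\eps_0$. In case b), so does $\hat C-C$. The coefficient vector $\mathbf a$ of an operator $a\in\cA_R$ satisfies $\mathbf a^\dagger\mathbf a=\tr(a^*a)\le\|a\|^2$ and $\mathbf a^\dagger\tilde C\mathbf a\le2\|a\|^2$.

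Let $M=\tilde C$ in case a) and $M=\hat C$ in case b). For $a,w_u\in\cA_R$, the first constraint and Lemma~\ref{lem:var}~i) give
\[
\mathbf a^\dagger\re\tilde B(\lambda')\,\mathbf a\ge S_M(a,w)-2\mu_1\|a\|^2 .
\]
By \eqref{eq:Sexp}, $|S_M(a,w)-S_C(a,w)|\lesssim\eta\|(a,w)\|^2$. Consequently
\begin{equation}\label{eq:loc1}
\omega\big(\re(a^*H'a)-S(a,w)\big)\ge-\cO(\mu_1+\eta)\,\|(a,w)\|^2 .
\end{equation}
Next let $Z\in\cA_R$. Since $H'1=0$, the matrix element of $\im B(\lambda')$ between the identity and $Z$ is $\omega(H'Z)/2i$. The second constraint bounds the same element of $\im\tilde B(\lambda')$ by $2\mu_2\|Z\|$. Thus
\begin{equation}\label{eq:loc2}
|\omega(H'Z)|\lesssim(\mu_2+\eta)\|Z\| .
\end{equation}

In the test $T'$, replace $Z$ and each $a_s$ by their approximations from Lemma~\ref{lem:trunc}, and replace each $w_{s,u}$ by $\EE_Rw_{s,u}$. By \eqref{eq:Scont}, this changes $T'(\lambda')$ by at most $e^{\cO(\beta)}e^{-cR/\beta}$ in norm. Applying \eqref{eq:loc1} and \eqref{eq:loc2} to the truncated test yields
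\[
\omega(T'(\lambda'))\ge-e^{\cO(\beta)}\big(\mu_1+\mu_2+\eta+e^{-cR/\beta}\big).
\]
Together with \eqref{eq:violated}, this proves the theorem.\qed

\subsection{Proofs of the algorithmic guarantees}
\paragraph{Proof of Theorem~\ref{thm:algoAL}}
We have $|I|\le2\sup\|\lambda'-\lambda\|_\infty$, where the supremum is over feasible $\lambda'$. For Algorithm A the bound is trivial unless $\eps_0\le e^{-\cO_\ell(\beta)}m^{-2}$. In that range it follows from Theorem~\ref{thm:conv} and the fact quoted in Section~\ref{sec:algo}. For Algorithm L, Theorem~\ref{thm:feas} shows that $\lambda$ is feasible, and $\mu\le\beta e^{\cO(\ell)}\eps_0$. Every feasible point has $\|\lambda'-\lambda\|_\infty\le2\beta\min\{1,\|\lambda'-\lambda\|_\infty\}$, so Theorem~\ref{thm:conv} gives the claim.\qed

\paragraph{Proof of Theorem~\ref{thm:algoC}~ii) and iii)}
By \eqref{eq:norms}, the gradient of $F$ has squared Euclidean norm at most $4\Gamma^2N$. A round that does not stop the algorithm therefore adds at least $(L/24)^2/(4\Gamma^2N)$ to a counter. So a stage has $\cO(\Gamma^2Nm)$ rounds, each with $m+2$ queries and $\cO(m)$ arithmetic operations. A completed stage multiplies a side longer than $\eps_0$ by $2/3$, so there are $\cO(m\log(2\beta/\eps_0))$ stages. This proves ii).

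For iii), consider a round with $L\ge96\,\Gamma\eps_0$. The candidates satisfy $|\lambda'_\alpha-\lambda''_\alpha|\ge L/3$ and $\|\lambda'-\lambda''\|_\infty\le L$. By \eqref{eq:two}, one of the two queried operators has expectation at most $-L/12$. Hence
\begin{equation}\label{eq:progress}
F(x)\le-\frac L{12}+\Gamma\eps_0+\Gamma\eps_0(1+NL)\le-\frac{5L}{96}<-\frac L{24}.
\end{equation}
The algorithm can thus stop only when $L<96\,\Gamma\eps_0$, and $|I|\le L$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}
In this subsection $X_j,Y_j,Z_j$ denote the Pauli matrices on qubit $j$.

For i), let $h=\lambda Z_0$. If $\lambda\in[\beta-1,\beta]$, the Gibbs states at $\lambda$ and at $\beta$ differ in trace norm by $\tanh\beta-\tanh\lambda\le4e^{2-2\beta}(\beta-\lambda)$. The exact expectation values at $\beta$ are therefore valid oracle answers whenever $0\le\beta-\lambda\le\min\{1,e^{2\beta-2}\eps_0/4\}$. The output on these answers must contain all such $\lambda$.

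For ii), take qubits $0,\dots,\ell+1$ and
\[
h=Z_0+Z_0Z_1+\sum_{j=1}^{\ell}(X_jX_{j+1}+Y_jY_{j+1}),
\]
and let $v$ select the coefficient of $Z_0$. The span of $\mP_{2,\ell}$ splits into eigenspaces $W_0,W_+,W_-$ of $[Z_0,\cdot\,]$, with eigenvalues $0,2,-2$. Because $Z_0$ commutes with $h$, the forms $\omega(a^*b)$, $\omega(ba^*)$ and $\omega(a^*[h,b])$ are block diagonal. So is the positive semidefinite form $G=B(\lambda)-D(C)$. Changing the coefficient of $Z_0$ by $s$ adds to $G$ a hermitian form, which is $0$ on $W_0$ and $\pm2s\,\omega(a^*b)$ on $W_\pm$. If $G$ is positive definite on $W_\pm$, then all small $s$ are feasible and $|I|>0$.

Suppose instead that $G$ vanishes on some nonzero $a\in W_\pm$. By the two parts of Lemma~\ref{lem:var}, $\sigma(H_\lambda-u)a\in W_\pm$ for almost every $u$. The functions $u\mapsto\sigma(\nu-u)$ are linearly independent, so $W_\pm$ contains an eigenvector $b$ of $H_\lambda$.

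Let $j$ be the last qubit on which $b$ acts nontrivially. Every Pauli in $b$ acts on qubit $0$, and a connected set of $\ell$ terms cannot cover both qubits $0$ and $\ell+1$. Hence $j\le\ell$. The part of $[h,b]$ that acts nontrivially on qubit $j+1$ is $[Z_0,b]Z_1$ if $j=0$, and $[X_j,b]X_{j+1}+[Y_j,b]Y_{j+1}$ otherwise. In both cases it is nonzero. So $[h,b]$ is not a multiple of $b$, a contradiction.\qed

\begin{thebibliography}{HHKL21}
\bibitem[AAKS21]{AAKS} A.~Anshu, S.~Arunachalam, T.~Kuwahara and M.~Soleimanifar. Sample-efficient learning of interacting quantum systems. \emph{Nature Physics} 17 (2021).
\bibitem[AFFS24]{AFFS} A.~Artymowicz, H.~Fawzi, O.~Fawzi and S.~O.~Scalet. Certified algorithms for quantum Hamiltonian learning via energy-entropy inequalities. arXiv:2410.23284.
\bibitem[Agm54]{Agm} S.~Agmon. The relaxation method for linear inequalities. \emph{Canad. J. Math.} 6 (1954).
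\bibitem[Art24]{Art} A.~Artymowicz. Efficient Hamiltonian learning from Gibbs states. arXiv:2403.18061.
\bibitem[AS77]{AS} H.~Araki and G.~L.~Sewell. KMS conditions and local thermodynamical stability of quantum lattice systems. \emph{Commun. Math. Phys.} 52 (1977).
\bibitem[BAL19]{BAL} E.~Bairey, I.~Arad and N.~H.~Lindner. Learning a local Hamiltonian from local measurements. \emph{Phys. Rev. Lett.} 122 (2019).
\bibitem[Ber26]{Ber} T.~Bergamaschi. The stationarity test: a framework for learning quantum many-body systems from their thermal states. arXiv:2610.01074.
\bibitem[BLMT24]{BLMT} A.~Bakshi, A.~Liu, A.~Moitra and E.~Tang. Learning quantum Hamiltonians at any temperature in polynomial time. STOC 2024. arXiv:2310.02243.
\bibitem[CAN25]{CAN} C.-F.~Chen, A.~Anshu and Q.~T.~Nguyen. Learning quantum Gibbs states locally and efficiently. FOCS 2025. arXiv:2504.02706.
\bibitem[CKG23]{CKG} C.-F.~Chen, M.~J.~Kastoryano and A.~Gily\'en. An efficient and exact noncommutative quantum Gibbs sampler. arXiv:2311.09207.
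\bibitem[FFS24]{FFS} H.~Fawzi, O.~Fawzi and S.~O.~Scalet. Certified algorithms for equilibrium states of local quantum Hamiltonians. \emph{Nature Communications} 15 (2024).
\bibitem[HHKL18]{HHKL} J.~Haah, M.~B.~Hastings, R.~Kothari and G.~H.~Low. Quantum algorithm for simulating real time evolution of lattice Hamiltonians. FOCS 2018. arXiv:1801.03922.
\bibitem[HKT21]{HKT} J.~Haah, R.~Kothari and E.~Tang. Optimal learning of quantum Hamiltonians from high-temperature Gibbs states. arXiv:2108.04842.
\bibitem[KG26]{KG} L.~Kim and L.~P.~Garc\'ia-Pintos. Optimal learning of quantum spin chains at any temperature. arXiv:2612.29316.
\bibitem[Kos86]{Kos} H.~Kosaki. Relative entropy of states: a variational expression. \emph{J. Operator Theory} 16 (1986).
\bibitem[LR72]{LR} E.~H.~Lieb and D.~W.~Robinson. The finite group velocity of quantum spin systems. \emph{Commun. Math. Phys.} 28 (1972).
\bibitem[Nar25]{Nar} S.~Narayanan. Improved algorithms for learning quantum Hamiltonians, via flat polynomials. COLT 2025.
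\bibitem[PW75]{PW} W.~Pusz and S.~L.~Woronowicz. Functional calculus for sesquilinear forms and the purification map. \emph{Rep. Math. Phys.} 8 (1975).
\bibitem[Sew77]{Sew} G.~L.~Sewell. KMS conditions and local thermodynamical stability of quantum lattice systems II. \emph{Commun. Math. Phys.} 55 (1977).
\bibitem[WYC26]{WYC} B.~Wang, Q.~Ye and C.-F.~Chen. Efficient learning of quantum interactions from thermal metastable states. arXiv:2610.01538.
\bibitem[Yan26]{Yang} T.-H.~Yang. Near-optimal learning of quantum many-body systems from Gibbs and thermal metastable states via the stationarity test. arXiv:2611.01520.
\end{thebibliography}

\appendix
\section{Measuring the tests}\label{app:copies}
Here we prove Corollary~\ref{cor:copies}.

\paragraph{One query}
The queried observables are $\pm\re X'$, $\pm\re X''$ and the slopes. By their construction, each is obtained from Paulis through a bounded number of sums, products, adjoints, evolutions $\tau'_t,\tau''_t$ and integrations over time. Powers of $H'$ and $H''$ cause no difficulty. After use of the Leibniz rule, each one is either absorbed into a filter or applied to a local Pauli. In the second case it produces $\cO(1)$ Paulis with coefficients $\poly(\beta)$.

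Every queried observable therefore has the form $O=\int U_s\,d\varpi(s)$. Here $U_s$ is a product of boundedly many Paulis and unitaries $e^{ith'}$, $e^{ith''}$. The complex measure $\varpi$ is explicit, has total variation $e^{\cO(\beta)}$, and has exponential tails in each time variable.

Sample $s$ in proportion to $|\varpi|$ and run the Hadamard test for $U_s$, with the phase of $\varpi$, on one copy of $\rho$. Rescaling the outcome gives an unbiased estimate of $\omega(O)$ of size at most $e^{\cO(\beta)}$. By Hoeffding's inequality, $e^{\cO(\beta)}\eta^{-2}\log(2/\delta')$ copies give error at most $\eta/2$ with probability $1-\delta'$.

To implement the sampling, cut the times off at $\cO(\beta+\log(2+1/\eta))$, evaluate the kernels by quadrature, and discretize the boundedly many time integrals. The unitaries are $\cO(m\beta)$-Lipschitz in the times, so a grid of size $e^{\cO(\beta)}\poly(m,1/\eta)$ suffices. Simulate the evolutions by a product formula. These steps add a bias of at most $\eta/2$, at a cost of $e^{\cO(\beta)}\poly(m,1/\eta)$ per copy.

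\paragraph{The whole run}
In a stage with longest side $L$, estimate the two test values to accuracy $L/96$ and each slope to accuracy $1/(96m)$. Replace the margin $\Gamma\eps_0(1+NL)$ in $F$ by $L/48$, and stop once $L\le\eps$. If all estimates have the stated accuracy, then $F(\lambda)\ge0$, and $F(x)\le-5L/96$ as in \eqref{eq:progress}. The proof of Theorem~\ref{thm:algoC} then applies with $N$ replaced by $m$. The run ends with a box that contains $\lambda$ and has sides at most $\eps$.

At most $2m$ stages have $L\in(2^j\eps,2^{j+1}\eps]$, because a side leaves this range after being cut twice. These stages make at most $J=e^{\cO(\beta)}m^4$ queries, and we abort if this number is exceeded. Give each of these queries failure probability $2^{-j-1}\delta/J$. The total failure probability is at most $\delta$, and the number of copies is at most
\[
e^{\cO(\beta)}J\sum_{0\le j\le\log_2(2\beta/\eps)}\big(4^{-j}\eps^{-2}+m^2\big)\log\frac{2^{j+2}J}{\delta}\;\le\;e^{\cO(\beta)}\frac{m^6}{\eps^2}\log\frac{2m}\delta .
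\]
Multiplying by the cost per copy gives the running time.\qed

\end{document}
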